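# Progression-Free Preference Levels: A Low-Degree Lower Bound and a Matching Algorithm under Weak Graph Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Jo and Lee gave a sampling rate for estimating a latent preference matrix with $d$ discrete levels from binary ratings and a social graph. For equally spaced levels it grows as $d^2$. Their algorithm attains it when the graph is strong, the number of items is at most proportional to the number of users, and the clusters disagree on a constant fraction of items. We prove a limit on extending this guarantee. We consider $n$ users in two clusters, $m=\lceil n^t\rceil$ items with $t>1$, a known set of $d\ge3$ levels, and a graph of bounded average degree. The clusters are only guaranteed to disagree on $n$ items.

Without computational limits, the best level set needs $\Theta(d^2m\log m)$ ratings. Below the Kesten–Stigum threshold of the graph, estimators of coordinate degree up to a small power of $n$ need $\Omega(N_3(d)^2m\log m)$ ratings for *every* level set. Here $N_3(d)$ is the least $N$ such that $\{1,\dots,N\}$ contains $d$ integers with no three-term arithmetic progression. It is superlinear by Roth's theorem. A polynomial-time algorithm matches this bound for suitable progression-free levels. Above the Kesten–Stigum threshold, the $d^2$ rate is attained in polynomial time. The lower bound is unconditional for the stated class of estimators, but does not cover all polynomial-time algorithms.

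## 1 Introduction

A social graph can reduce the number of ratings that a recommender system needs. Ahn et al. [2] quantified this gain when every user likes every item with probability $q$ or $1-q$. Jo and Lee [1] allowed an arbitrary finite set $\mathcal P$ of such probabilities, called levels. Their rate depends on $\mathcal P$ only through the smallest Hellinger distance between two levels. It is quadratic in $d=|\mathcal P|$ for equally spaced levels.

The efficient algorithm of [1] is analyzed under three structural assumptions: the graph alone almost recovers the clusters, $m=O(n)$, and the clusters disagree on a constant fraction of items. Remark 12 of [1] raises the case of a weak graph. It is natural to ask whether a better algorithm could dispense with all three assumptions.

We show that a different property of $\mathcal P$ then matters. Suppose the two clusters like an item with probabilities $x\ne y$. To an observer who does not know the clusters, its ratings look like those of an item that everybody likes with probability $(x+y)/2$. If this midpoint is close to a level $z$, the informative items can hide among uninformative items of level $z$. So the levels must avoid approximate three-term progressions, and Roth's theorem limits how many levels can do so.

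Table 1 gives the resulting rates. The bounds of Behrend [19] and Bloom and Sisask [21], the latter building on Kelley and Meka [20], give
$$d\,e^{c(\log d)^{1/9}}\le N_3(d)\le d\,e^{C\sqrt{\log d}}$$
for large $d$. Raghavan [22] has since improved the exponent on the left. Thus the loss relative to $d^2$ exceeds every power of $\log d$.

| Estimators | Graph | Ratings for the best $d$ levels, divided by $m\log m$ |
|---|---|---|
| Unrestricted | either side of Kesten–Stigum | $\Theta(d^2)$ |
| Low coordinate degree | below Kesten–Stigum | $\Omega(N_3(d)^2)$ |
| Polynomial time | not used | $O(N_3(d)^2)$ |
| Polynomial time | above Kesten–Stigum | $\Theta(d^2)$ |

*Table 1. Two clusters, $d\ge3$ known levels, $m=\lceil n^t\rceil$ with $t>1$, at least $n$ items of disagreement, and bounded average degree. Constants may depend on $t$ and the graph parameters, but not on $d$.*

In the same setting we also treat each fixed level set. Below the Kesten–Stigum threshold, our lower bound and algorithm agree in the leading constant whenever the lower bound is finite and exceeds the rate of [1]. If the levels contain an exact progression, the barrier is polynomially larger than that rate, and the two bounds agree in the exponent.

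Sec. 2 discusses related work and Sec. 3 specifies the model. Sec. 4 states the limits, Sec. 5 gives the algorithm, and Sec. 6 gives examples. Sec. 7 concludes. All proofs are in the appendix.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\sigma^S=\prod_{i\in S}\sigma_i$. The number of nonzero entries is $\|\cdot\|_0$. The Kullback–Leibler divergence between Bernoulli laws is $\mathrm{KL}(x\|y)$, and logarithms are natural. "W.h.p." means with probability tending to one. The largest size of a subset of $[N]$ without a three-term progression of distinct elements is $r_3(N)$, so $N_3(d)=\min\{N:r_3(N)\ge d\}$.

## 2 Related Work

The model of [2] has been extended to hierarchical clusters [3], item graphs and general rating laws [4], and hypergraphs [5]. These works give efficient algorithms that meet statistical limits, exactly or up to constants, in the regimes they treat. Our subject is a regime where the two limits separate.

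The closest computational results concern sparse Gaussian clustering. Jin, Ke and Wang [6] studied feature selection followed by clustering and conjectured a computational gap. Löffler, Wein and Bandeira [7] proved low-degree testing bounds, and Even, Giraud and Verzelen [8] proved estimation bounds. Our exponent for exact progressions is the counterpart of their Gaussian rates. Our main new results are the constant for approximate progressions and its optimization over level sets. The Gaussian bounds do not give these: here each item has only $\Theta(\log m)$ ratings, some informative items are individually recognizable, and a graph is present.

We use the estimation framework of Schramm and Wein [9], with the coordinate degree of Hopkins [12] and Kunisky [13]. Proving the bound through a dual certificate follows Sohn and Wein [10], who obtained the Kesten–Stigum bound for the graph alone. Fu and Sohn [11] use conditioning within that framework. Our certificate uses Möbius inversion and keeps recognizable items as separate terms. It is similar in spirit to information percolation [14, 15]. Our use of Grothendieck's inequality follows Guédon and Vershynin [16].

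## 3 Problem Formulation

Fix $t>1$ and a set $\mathcal P\subset(0,1)$ of $d\ge2$ levels. There are $n$ users and $m=\lceil n^t\rceil$ items. The labels $\sigma_i\in\{\pm1\}$ are independent and uniform. The clusters have preference vectors $u,v\in\mathcal P^m$. The latent preference matrix has $R_{ij}=u_j$ if $\sigma_i=1$, and $R_{ij}=v_j$ otherwise.

Item $j$ is *divisive* if $u_j\ne v_j$. The pair $(u,v)$ is *admissible* if at least $n$ items are divisive.

**Observed rating matrix.** Given $R$, the entries $N^\Omega_{ij}$ are independent. They equal $0,+1,-1$ with probabilities $1-p$, $pR_{ij}$, $p(1-R_{ij})$. Unless stated otherwise,
$$p=\tau\frac{\log m}{n}$$
for a constant $\tau>0$. The expected number of ratings is then $\tau m\log m$.

**Observed social graph.** Fix $a\ge b>0$. Given the labels, and independently of the ratings, each pair of users is independently an edge of $G$. The probability is $\alpha=a/n$ within a cluster and $\beta=b/n$ across clusters. Put
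$$\lambda=\frac{(a-b)^2}{2(a+b)}.$$
The Kesten–Stigum threshold is $\lambda=1$.

Estimators know $\mathcal P,p,a,b$. All limits are $n\to\infty$ with $\mathcal P,t,a,b$ fixed.

**Remark 1.** In [1] the two clusters have exactly equal sizes, and the algorithm learns the levels. We use the independent labels customary for sparse block models. Our lower bounds hold even though the levels are known, while our algorithm uses this knowledge.

## 4 Fundamental Limits on Sample Complexity

**Definition 1.** An estimator $\hat R$ *recovers* $R$ if $\Pr(\hat R\ne R)\to0$ uniformly over admissible $(u,v)$.

**Definition 2.** A *block* is an entire column of $N^\Omega$, or the edge indicator of one pair of users. A real function of $(N^\Omega,G)$ has *coordinate degree* at most $D$ if it is a sum of functions that each depend on at most $D$ blocks.

This class contains all polynomials of degree $D$. It also allows arbitrary processing of each column before such a polynomial is applied, such as discarding items according to their rating counts.

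For levels $x\ne y$ and $z$, define the *$(x,y,z)$-prior* as follows. Put $\gamma=2n/m$. Independently for each item, $(u_j,v_j)$ equals $(x,y)$ or $(y,x)$ with probability $\gamma/2$ each, and equals $(z,z)$ otherwise. The result is admissible with probability $1-e^{-\Omega(n)}$.

**Definition 3.** The problem is *low-degree hard* if there are such a prior and a constant $c>0$ with the following property. For all large $n$, every $f$ of coordinate degree at most $n^c$ satisfies
$$\mathbb E\,(f(N^\Omega,G)-\sigma_1\sigma_2)^2\ge1-n^{-1/4}.$$

The constant estimator $0$ has error $1$. Recovering $R$ gives error $o(1)$, by comparing its first two rows. Hardness therefore means that these estimators cannot even tell whether two users have the same preferences.

Define
$$H^2=\min_{x\ne y}\Big(1-\sqrt{xy}-\sqrt{(1-x)(1-y)}\Big),\qquad \kappa=\min_{x\ne y,\ z}\mathrm{KL}\Big(\frac{x+y}2\,\Big\|\,z\Big),$$
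where $x,y,z\in\mathcal P$ and $z$ may equal $x$ or $y$. Note that $\kappa=0$ exactly when $\mathcal P$ contains a three-term progression. Put
$$\tau_H=\frac2{H^2},\qquad \tau_{\rm mid}=\frac{1-1/t}{\kappa}\in(0,\infty],\qquad \theta^*=\frac{\min\{t-1,1\}}2.$$
Substituting our parameters into the threshold formula of [1] gives $\tau_H$. That formula was derived for a constant fraction of divisive items, so we prove its sufficiency here.

**Theorem 1.** *Consider the model of Sec. 3.*

*(I) If $\tau>\tau_H$, some estimator recovers $R$.*

*(II) Let $\lambda<1$. If $\tau<\tau_{\rm mid}$, the problem is low-degree hard. If $\kappa=0$, it is low-degree hard whenever $0<p\le n^{-1+\theta}$ for a constant $\theta<\theta^*$.*

Our main theorem optimizes over the positions of the levels.

**Theorem 2.** *Consider the model of Sec. 3 with $d\ge3$.*

*(I) No set of $d$ levels permits recovery if $\tau<d^2/32$. The levels $i/(d+1)$, $i\in[d]$, permit recovery if $\tau>4(d+1)^2$.*

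*(II) Let $\lambda<1$. Every set of $d$ levels gives a low-degree hard problem if*
$$\tau<3^{-10}(1-1/t)\,N_3(d)^2.$$
*Some set of $d$ levels permits polynomial-time recovery, without the graph, if*
$$\tau>4\,(N_3(d)+1)^2.$$

*(III) Let $\lambda>1$. The levels $i/(d+1)$ permit polynomial-time recovery if $\tau\ge C(a,b)\,d^2$.*

**Remark 2.** The number of divisive items need not be tuned to $n$. Fix $1\le s<(t+1)/2$, require $n^s$ divisive items, and take $\gamma=2n^s/m$ in the prior. Theorem 2 then holds with $3^{-10}(1-1/t)$ replaced by a positive constant depending only on $s,t$. This is proved in Sec. A.2.

## 5 The Proposed Algorithm

Let $\Delta$ be the smallest distance between two levels. Let $n_j$ be the number of ratings of item $j$, and $\hat\mu_j$ the fraction of them equal to $+1$ (zero if $n_j=0$). Define
$$\mu_j=\frac{u_j+v_j}2,\qquad w_j=\frac{u_j-v_j}2,\qquad Z_{ij}=\mathbb 1(N^\Omega_{ij}=1)-\mu_j\mathbb 1(N^\Omega_{ij}\ne0).$$
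Given $\sigma$, column $Z_j$ has mean $pw_j\sigma$.

When $\lambda>1$ we use the following theorem [17, 18]. There are $c_0=c_0(a,b)\in(0,1]$ and a polynomial-time algorithm that computes from $G$ a vector $\tilde\sigma\in\{\pm1\}^n$ with $|\langle\tilde\sigma,\sigma\rangle|\ge c_0n$ w.h.p.

**Algorithm description**

Assign each item to one of two halves $J_1,J_2$ by a fair coin. Run Stages 1 and 2 separately on each half.

**Stage 1. Selection of items.** Select a set $\hat{\mathcal D}$ by one of three tests.

- *Midpoint test.* Keep $j$ if $|n_j-np|\le(np)^{2/3}$ and $\hat\mu_j$ is within $(np)^{-1/3}$ of the midpoint of two distinct levels.
- *Pair test*, for $p=n^{-1+\theta}$. Estimate $\mu_j$ by rounding $\hat\mu_j$ to $(\mathcal P+\mathcal P)/2$, and form $Z$ with these estimates. Keep $j$ if $|\langle Z_j,Z_{j'}\rangle|\ge np^2\Delta^2/8$ for another item $j'$ of the same half.
- *Graph test*, for $\lambda>1$. Let $g$ be $\tilde\sigma$ minus its mean. Keep $j$ if $|\sum_i g_iN^\Omega_{ij}|\ge c_0\Delta np/4$.

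**Stage 2. Almost exact clustering.** Let $\hat Z$ be $Z$ with $\hat\mu_j$ in place of $\mu_j$, and with all columns outside $\hat{\mathcal D}$ set to zero. Maximize
$$\sum_{i,j}\hat Z_{ij}\langle\mathbf x_i,\mathbf y_j\rangle$$
over unit vectors, to additive accuracy $1$. This is a semidefinite program. Choose a uniformly random user $i_0$ and set $\hat\sigma_i=\operatorname{sign}\langle\mathbf x_i,\mathbf x_{i_0}\rangle$.

If $p=n^{-1+\theta}$ with $\theta\le1/2$, replace Stages 1 and 2 by a spectral step. Form $Z$ as in the pair test, sum $Z_jZ_j^\top$ over the half, and delete the diagonal. Take the signs of a top eigenvector.

**Stage 3. Exact recovery.** Flip one of the two label vectors, if necessary, so that their inner product is nonnegative. Estimate $u_j$ and $v_j$ by maximum likelihood over $\mathcal P$, using the labels from the half that does not contain $j$. Finally, give each user whichever estimated preference vector makes that user's ratings more likely.

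**Theorem 3.** *In the model of Sec. 3, the algorithm runs in polynomial time and recovers $R$ in each of the following cases.*

*(I) $\tau>\max\{\tau_H,\tau_{\rm mid}\}$, with the midpoint test.*

*(II) $p=n^{-1+\theta}$ for a constant $\theta\in(\theta^*,1)$, with the pair test if $\theta>1/2$ and the spectral step otherwise.*

*(III) $\lambda>1$ and $\tau\ge100/(c_0\Delta)^2$, with the graph test.*

**Remark 3.** Let $\lambda<1$. If $\tau_H\le\tau_{\rm mid}<\infty$, Theorems 1 and 3 meet at the constant $\tau_{\rm mid}$. If $\kappa=0$, they meet at the exponent $\theta^*$. We do not claim that $\tau_H$ is the exact statistical threshold.

## 6 Examples

We evaluate the formulas on level sets from [1, 2], in our regime with $\lambda<1$.

**Symmetric levels.** For $\mathcal P=\{q,1-q\}$ we have $\kappa=-\log(1-H^2)\ge H^2$. Hence $\tau_{\rm mid}<\tau_H$, and every $\tau>\tau_H$ suffices in polynomial time.

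**An approximate progression.** For $\mathcal P=\{0.2,0.5,0.7\}$ we have $\tau_H\approx94.8$ and $\kappa=\mathrm{KL}(0.45\|0.5)\approx0.00501$. At $t=3$, the transition from low-degree hardness to efficient recovery is at $\tau_{\rm mid}\approx133.1$.

**Exact progressions.** For $\{0.05,0.5,0.95\}$, or any $d\ge3$ equally spaced levels, $O(m\log m)$ ratings suffice statistically. The transition is at $mn^{\theta^*+o(1)}$ ratings, which is $mn^{1/2+o(1)}$ for $t\ge2$.

## 7 Conclusion

With many items, few disagreements and a graph below the Kesten–Stigum threshold, the quadratic dependence on $d$ fails for low-degree estimators, wherever the levels are placed. The lower bound $N_3(d)^2$ is matched in polynomial time. A graph above the threshold restores the quadratic dependence, although no graph of bounded average degree changes the order of the statistical limit. Extending the lower bound to all polynomial-time algorithms under a standard hardness assumption remains open.

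# Appendix

## A Proof of Theorems

In the achievability proofs we condition on $\sigma$ and on the division of the items. W.h.p. $|\sum_i\sigma_i|\le n^{2/3}$ and each half has at least $n/3$ divisive items, so we assume both. For the half under consideration, $\mathcal D$ is its set of divisive items and $k=|\mathcal D|$. A label estimate is *almost exact* if w.h.p. it differs from $\sigma$ or from $-\sigma$ in $o(n)$ places. All estimates are uniform over admissible $(u,v)$.

We use the standard inequalities
$$2(x-y)^2\le\mathrm{KL}(x\|y)\le\frac{(x-y)^2}{y(1-y)},\qquad H^2\ge\frac{\Delta^2}2.\tag{1}$$

### A.1 Proof of Theorem 1

#### (I) Achievability

**Overview of the proof.** Lemma 1 reduces exact recovery to almost exact clustering. Exhaustive search supplies that clustering.

**Lemma 1.** *Suppose $npH^2\ge(2+\epsilon)\log m$ for a constant $\epsilon>0$. If each half, together with $G$, yields an almost exact label estimate, then Stage 3 recovers $R$.*

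*Proof.* Condition on the partition obtained from one half. It is independent of the columns in the other half. Each part contains $(1/2-o(1))n$ users of one cluster and $o(n)$ other users.

Consider an item of the other half and one part. Let $x$ be the level of that part's cluster, and let $y\ne x$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $y$ is at least as likely as $x$ is at most
$$(1-pH^2)^{(1/2-o(1))n}(1+Cp)^{o(n)}\le m^{-1-\epsilon/3},$$
where $C$ depends only on $\mathcal P$. A union bound shows that both preference vectors are found exactly, up to their order.

With the true vectors, the same argument bounds each user's error probability by $(1-pH^2)^n\le m^{-2}$. A union bound over users finishes the proof. ∎

On each half, maximize the likelihood of the ratings over all $(\sigma',u',v')$ with levels in $\mathcal P$ and $|\sum_i\sigma_i'|\le n^{2/3}$. A candidate matrix $R'$ is at least as likely as $R$ with probability at most $\exp(-pH^2\|R'-R\|_0)$.

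Put $\delta_n=(\log n)^{-1/2}$. Fix $\sigma'$ at Hamming distance at least $\delta_nn$ from both $\sigma$ and $-\sigma$. The sum of the preceding bound over $(u',v')$ factors over columns.

In a nondivisive column, every wrong pair of levels changes at least $(n-n^{2/3})/2$ entries. Since $\tau>\tau_H$, its factor is $1+o(1/m)$.

In a divisive column, each part of $\sigma'$ can match at most one true cluster. So every pair of levels changes at least $\delta_nn$ entries.

Summing over $\sigma'$, the probability that a maximizer has such labels is at most
$$2^n(1+o(1))\big(d^2e^{-pH^2\delta_nn}\big)^{k}=o(1),$$
because $k\ge n/3$ and $np\delta_n\to\infty$. Lemma 1 now applies. ∎

#### (II) Low-degree lower bound

**Overview of the proof.** We construct a random variable $U$, depending on the data and on $\sigma$, such that $\mathbb E[fU]=\mathbb E[f\sigma_1\sigma_2]$ for all low-degree $f$. Then
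$$\mathbb E(f-\sigma_1\sigma_2)^2=1+\mathbb E(f-U)^2-\mathbb EU^2\ge1-\mathbb EU^2.\tag{2}$$
Lemma 2 controls a decomposition of each block's law. Lemma 3 constructs $U$, and Lemma 4 bounds its norm.

> **Proof dependencies:** Theorem 1(II) ← Proposition 1 ← Lemmas 3, 4. Lemma 3 ← Lemma 2.

Fix $x\ne y$ and $z$, and put $\mu=(x+y)/2$ and $w=(x-y)/2$. Let $\nu_q$ be the law of one entry of $N^\Omega$ at level $q$, and let $Q_q=\nu_q^{\otimes n}$. Given $\sigma$, all blocks are independent. Each column has law $(1-\gamma)Q_z+\gamma\Pi_\sigma$, where
$$\Pi_\sigma=\frac12\bigotimes_i\nu_{\mu+w\sigma_i}+\frac12\bigotimes_i\nu_{\mu-w\sigma_i}.$$
Let $\ell=Q_\mu/Q_z$ be the likelihood ratio of a column, and let $\operatorname{supp}$ be its set of nonzero positions. Call $\sigma$ *balanced* if $|\sum_i\sigma_i|\le\delta n$.

**Proposition 1.** *Let $\lambda<1$ and $2/m\le\gamma\le1/2$. Let $\epsilon\in(0,1/4]$, $\delta>0$ and $C_0\ge1$ be constants, and let $L\ge1$ and $h\ge0$ depend on $n$. Put $\Theta=m\gamma(\gamma L+h)$. Suppose that, for all balanced $\sigma$ and all $A\subseteq[n]$,*
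$$\Pi_\sigma(\ell>L,\ \operatorname{supp}\supseteq A)\le h(C_0p)^{|A|},\tag{3}$$
*and that*
$$np^2\max\{1,\Theta\}\le n^{-2\epsilon}.\tag{4}$$
*Then for large $n$, every $f$ of coordinate degree at most $D=\lfloor n^{\epsilon/4}\rfloor$ satisfies $\mathbb E(f-\sigma_1\sigma_2)^2\ge1-n^{-1/4}$.*

By decreasing $\delta$, we may assume $\lambda(1+\delta)<1$.

**Decomposition of the blocks.** We write the conditional law of each block $B$ as
$$P_{B,\sigma}=Q_B+\sum_{e\in\mathcal E_B}\rho_{e,\sigma}.\tag{5}$$
Here $Q_B$ is a probability law that does not depend on $\sigma$. Each *term* $e$ has a signed measure $\rho_{e,\sigma}$ of total mass zero, a set of users $S_e$, and a weight $\omega_e(\sigma)$.

For a pair of users, take $Q_B=\mathrm{Bern}(q_0)$ with $q_0=2ab/((a+b)n)$. There is one *pair term*, $\rho_{e,\sigma}=P_{B,\sigma}-Q_B$, and $S_e$ is the pair. Its weight is
$$\omega_+=\frac{(\alpha-q_0)^2}{\alpha(1-\alpha)}\quad\text{or}\quad\omega_-=\frac{(\beta-q_0)^2}{\beta(1-\beta)},$$
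according as the two labels agree or differ. Direct calculation gives
$$\omega_++\omega_-\le\frac{2\lambda}{n(1-\alpha)}.\tag{6}$$

For a column, take $Q_B=Q_z$. Define $\zeta(0)=0$, $\zeta(1)=w/\mu$ and $\zeta(-1)=-w/(1-\mu)$. Then $\nu_{\mu\pm w}=(1\pm\zeta)\nu_\mu$. Under $\nu_\mu$, the variable $\zeta$ has mean zero and second moment at most $p$. Writing $\zeta^S$ for the product of $\zeta$ over the positions in $S$, we have
$$\Pi_\sigma=\sum_{|S|\text{ even}}\sigma^S\zeta^SQ_\mu.$$

For a signed measure $\rho$, let $\mathcal C\rho=\rho-(\text{total mass of }\rho)\,Q_z$. Each column has two kinds of terms, both with $S_e=S$.

- For each $S$ of even size, a *Fourier term* $\gamma\sigma^S\mathcal C(\mathbb 1_{\ell\le L}\,\zeta^SQ_\mu)$, of weight $36\gamma^2Lp^{|S|}$.
- For each $S$, a *tail term* $\gamma\,\mathcal C(\mathbb 1_{\ell>L,\,\operatorname{supp}=S}\,\Pi_\sigma)$, of weight $36\gamma\,\Pi_\sigma(\ell>L,\operatorname{supp}=S)$.

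They sum to $\gamma(\Pi_\sigma-Q_z)$, which proves (5). Every term depends only on the labels in $S_e$ and is unchanged by $\sigma\mapsto-\sigma$.

Let $g_e$ be the ratio $\rho_{e,\sigma}/P_{B,\sigma}$ evaluated at the observed block. Then $\mathbb E[g_e\mid\sigma]=0$.

**Lemma 2.** *For every block $B$, every $\sigma$ and all real $(\xi_e)$,*
$$\mathbb E\Big[\Big(\sum_{e\in\mathcal E_B}\xi_eg_e\Big)^2\,\Big|\,\sigma\Big]\le\sum_{e\in\mathcal E_B}\xi_e^2\,\omega_e(\sigma).$$

*Proof.* For a pair block this is an equality. For a column, use the norm $\|\rho\|^2=\sum_Y\rho(Y)^2/P_{B,\sigma}(Y)$.

The total mass of $\rho$ is at most $\|\rho\|$ in absolute value. Also $\|Q_z\|^2\le2$, since $P_{B,\sigma}\ge Q_z/2$. Hence $\|\mathcal C\rho\|\le3\|\rho\|$.

Before $\mathcal C$ is applied, a combination of Fourier terms has squared norm at most
$$2\gamma^2L\,\mathbb E_{Q_\mu}\Big(\sum_S\xi_S\sigma^S\zeta^S\Big)^2\le2\gamma^2L\sum_S\xi_S^2p^{|S|},$$
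because the $\zeta^S$ are orthogonal under $Q_\mu$.

Before $\mathcal C$ is applied, the tail terms have disjoint supports, and $P_{B,\sigma}\ge\gamma\Pi_\sigma$. A combination of them therefore has squared norm at most $\gamma\sum_S\xi_S^2\,\Pi_\sigma(\ell>L,\operatorname{supp}=S)$.

Adding the two combinations costs a factor $2$, and applying $\mathcal C$ costs a factor $9$. ∎

**The certificate.** A *family* is a set of terms from distinct blocks. A family $F$ is a *witness* if there are subsets $T_e\subseteq S_e$ of even size, for $e\in F$, such that:

- $T_e=S_e$ for every Fourier term;
- the symmetric difference of all the $T_e$ is $\{1,2\}$.

Expanding each term in the characters $\sigma^T$ shows that
$$\mathbb E_\sigma\Big[\sigma_1\sigma_2\bigotimes_{e\in F}\rho_{e,\sigma}\Big]=0\quad\text{unless $F$ is a witness.}\tag{7}$$

Let $W(F)$ be $1$ if $F$ contains a witness and $0$ otherwise. Define
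$$c(F)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}W(F'),\qquad U=\sigma_1\sigma_2\sum_{|F|\le D}c(F)\prod_{e\in F}g_e.$$

**Lemma 3.** *Every $f$ of coordinate degree at most $D$ satisfies $\mathbb E[fU]=\mathbb E[f\sigma_1\sigma_2]$. Moreover,*
$$\mathbb E[U^2\mid\sigma]\le\sum_{|F|\le D}c(F)^2\prod_{e\in F}\omega_e(\sigma).\tag{8}$$

*Proof.* By linearity, assume that $f$ depends on a set $\mathcal B$ of at most $D$ blocks. A family using a block outside $\mathcal B$ contributes zero, since its factor $g_e$ has conditional mean zero.

For a family $F'$ within $\mathcal B$, let $I_\sigma(F')$ be the integral of $f$ against the following product: $\rho_{e,\sigma}$ on the block of each $e\in F'$, and $Q_B$ on the other blocks of $\mathcal B$. By (5),
$$\mathbb E\Big[f\prod_{e\in F}g_e\,\Big|\,\sigma\Big]=\sum_{F'\supseteq F}I_\sigma(F').$$
Möbius inversion gives $\sum_{F\subseteq F'}c(F)=W(F')$. Hence
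$$\mathbb E[fU]=\sum_{F'}W(F')\,\mathbb E[\sigma_1\sigma_2I_\sigma(F')].$$
By (7), the factor $W(F')$ can be removed. The remaining sum is $\mathbb E[f\sigma_1\sigma_2]$.

Families on different sets of blocks are conditionally orthogonal. On a fixed set of blocks, their Gram matrix is the tensor product of the Gram matrices of the single blocks. By Lemma 2, each factor is at most $\operatorname{diag}(\omega_e)$ in the semidefinite order. Tensor products of positive semidefinite matrices preserve this order, which gives (8). ∎

**Lemma 4.** $\mathbb EU^2=o(n^{-1/4})$.

*Proof.* **Step 1: contributing families.** Let $c(F)\ne0$. Then $F$ is nonempty. Every $e\in F$ belongs to an inclusion-minimal witness inside $F$, since otherwise the summands of $c(F)$ cancel in pairs.

In a minimal witness every $T_e$ is nonempty, so $|T_e|\ge2$. Each user in $T_e\setminus\{1,2\}$ also lies in another $T_{e'}$.

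Let $A_e$ consist of the users in $S_e$ that belong to $\{1,2\}$ or to $S_{e'}$ for another $e'\in F$. It follows that $|A_e|\ge2$, and that $A_e=S_e$ for pair and Fourier terms.

Let $\deg(i)$ count the sets $A_e$ containing $i$. Users $1,2$ have positive degree, and no other user has degree one.

Call a user outside $\{1,2\}$ *interior* if it has degree two and both of its terms are pair terms. Call the other users of positive degree *junctions*. A minimal witness inside $F$ contains both terms at an interior user, or neither.

There is no cycle of pair terms through interior users only. Indeed, a minimal witness meeting such a cycle would contain all of it, and would remain a witness after its removal. Hence the pair terms split into *strands*: walks between junctions whose intermediate users are interior. A minimal witness contains all or none of each strand.

Suppose $F$ has $M$ column terms and $E$ strands. For $F'\subseteq F$, the value $W(F')$ depends only on which column terms and complete strands $F'$ contains. In the definition of $c(F)$, the signs of the proper subsets of a strand sum to $-1$. Therefore
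$$|c(F)|\le2^{M+E}.\tag{9}$$

**Step 2: incidences.** Let $V$ be the number of junctions other than $1,2$, and put
$$I=\sum_{\text{column terms}}|A_e|\ge2M,\qquad \Gamma=I+2E,\qquad X=\Gamma-2V.$$
The degrees of the junctions sum to $\Gamma$. So
$$X=\deg(1)+\deg(2)+\sum_{\text{other junctions}}(\deg(i)-2)\ge2.$$

A junction of degree two outside $\{1,2\}$ has at most one strand end and at least one column incidence. A junction of degree at least three has $\deg(i)\le3(\deg(i)-2)$. Counting strand ends gives $2E\le I+3X$, and hence
$$\Gamma\le2I+3X.\tag{10}$$

The *skeleton* of $F$ is the list of the sets $A_e$ of its column terms, together with the list of endpoints of its strands. Fix $M,E,V,\Gamma$. A skeleton is specified by choosing the junctions, their degrees, and one of $M+2E\le2D$ objects for each incidence. So there are at most $n^V(4D)^\Gamma$ skeletons. For given $\Gamma$, there are at most $8^\Gamma$ triples $(M,E,V)$.

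**Step 3: balanced labels.** By (6), each pair weight is at most $2/n$. The pair weights at any user sum to at most a constant $\lambda'\in[1/2,1)$. Thus the walks between two given users have total weight at most
$$\frac2n\sum_{r\ge0}(\lambda')^r=O(1/n).$$

A column term with $A_e=A$ is a Fourier term with $S_e=A$ or a tail term with $S_e\supseteq A$. By (3), their weights over all items sum to at most $36\Theta(C_0p)^{|A|}$.

Together with (9), this bounds the contribution of one skeleton to (8) by
$$C^\Gamma\Theta^Mp^In^{-E}=C^\Gamma(np^2\Theta)^M(np^2)^{(I-2M)/2}n^{-\Gamma/2}\le C^\Gamma n^{-V-X/2-\epsilon I},$$
where $C$ is a constant and the last step uses (4). By (10), $\epsilon\le1/4$ and $X\ge2$,
$$\frac X2+\epsilon I\ge\frac{\epsilon\Gamma}2+\frac X8\ge\frac{\epsilon\Gamma}2+\frac14.$$
Summing over skeletons gives
$$\mathbb E[U^2\mid\sigma]\le n^{-1/4}\sum_{\Gamma\ge2}\big(32CDn^{-\epsilon/2}\big)^\Gamma=o(n^{-1/4}).$$

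**Step 4: unbalanced labels.** For every $\sigma$, the pair weights at a user sum to at most $2$, and $\Pi_\sigma(\operatorname{supp}\supseteq A)=p^{|A|}$. Also $(\gamma L+1)/(\gamma L+h)\le1+1/\gamma\le m$.

Thus the estimates of Step 3 hold after dividing pair weights by $4$ and column weights by $m$. This shows $\mathbb E[U^2\mid\sigma]\le(4m)^D=e^{o(n)}$. Unbalanced labels have probability at most $2e^{-\delta^2n/2}$, so their contribution is exponentially small. ∎

Proposition 1 follows from (2) and Lemmas 3 and 4.

**Verification for $\kappa=0$.** Choose $z=\mu$. Then $\ell\equiv1$, so (3) holds with $L=1$ and $h=0$. We have $\Theta\le4n^{2-t}$. If $p\le n^{-1+\theta}$, then
$$np^2\max\{1,\Theta\}\le4\max\{n^{2\theta-1},\,n^{2\theta+1-t}\}.$$
This gives (4) for some $\epsilon>0$ whenever $\theta<\theta^*$. In particular, it covers every constant $\tau$.

**Verification for $\kappa>0$.** For $r>0$, define the affine function
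$$\phi_r(q)=q\Big(\frac\mu z\Big)^r+(1-q)\Big(\frac{1-\mu}{1-z}\Big)^r.$$
Consider either product law in $\Pi_\sigma$, with levels $q_i=\mu\pm w\sigma_i$. Markov's inequality bounds the probability in (3) by
$$L^{-r}\prod_{i\in A}p\phi_r(q_i)\prod_{i\notin A}\big(1+p(\phi_r(q_i)-1)\big).$$
For balanced $\sigma$, the mean of the $q_i$ is within $\delta$ of $\mu$. Since $e^{p(\phi_r-1)}\ge e^{-1}$, (3) holds with $C_0=e\max_{[0,1]}\phi_r$ and any
$$h\ge L^{-r}\max_{|q-\mu|\le\delta}\exp\big(np(\phi_r(q)-1)\big).\tag{11}$$

Choose $x,y,z$ attaining $\kappa$. Since $\tau<\tau_{\rm mid}$, there is $\eta>0$ with $\tau t\kappa\le t-1-3\eta$. Put $L=n^{t-1-\eta}$.

We have $np=(\tau t+o(1))\log n$ and $\phi_r(\mu)=1+r\kappa+O(r^2)$. Choose $r\le1$ small, and then $\delta$ small, so that
$$np(\phi_r(q)-1)\le r(t-1-2\eta)\log n\qquad\text{for }|q-\mu|\le\delta.$$
Then (11) allows $h=n^{-r\eta}$, and $\Theta\le6n^{1-r\eta}$. Since $np^2=n^{-1+o(1)}$, condition (4) holds with $\epsilon=\min\{r\eta/3,1/4\}$. This proves Theorem 1. ∎

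### A.2 Proof of Theorem 2

**Overview of the proof.** We round a level set with large $\kappa$ to progression-free sets of integers. Divergences are larger near $0$ and $1$, so we round at several scales and sum the resulting bounds.

> **Proof dependencies:** Theorem 2 ← Theorems 1, 3 and Lemma 5.

Reflecting all levels by $x\mapsto1-x$ only changes the signs of the ratings. So we may assume that at least $\lceil d/2\rceil\ge2$ levels lie in $(0,1/2]$.

**Lemma 5.** *There are levels $x\ne y$ and $z$ in $(0,1/2]$ such that $\mu=(x+y)/2\le9z$ and*
$$\frac{(\mu-z)^2}{z(1-z)}\le\frac{3^{10}}{N_3(d)^2}.$$

*Proof.* If $A\subseteq[N]$ is progression-free, so is $A\cup(A+2N)$. This is because the midpoint of elements from different copies lies in $[N+1,2N]$. Hence
$$r_3(3N)\ge2r_3(N).\tag{12}$$

Let $\chi$ be the minimum of $(\mu-z)^2/(z(1-z))$ over the triples allowed in the lemma. We may assume $\chi>0$.

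Taking the two smallest levels $x<y$ and $z=y$ gives $\chi\le y/2\le1/4$. So at most one level is smaller than $2\chi$. Let $J$ be the least integer with $3^J\ge3/\sqrt\chi$.

For $i\ge0$, put
$$\mathcal P_i=\mathcal P\cap\big(9^{-i-1}/2,\ 9^{-i}/2\big],\qquad \eta_i=3^{-i-1}\sqrt\chi/2.$$
Every triple in $\mathcal P_i$ with $x\ne y$ is allowed, and has $z(1-z)\ge9^{-i-1}/4$. Therefore $|x+y-2z|\ge2\eta_i$, which implies
$$\lceil x/\eta_i\rceil+\lceil y/\eta_i\rceil\ne2\lceil z/\eta_i\rceil.$$
The case $z=x$ shows that $x\mapsto\lceil x/\eta_i\rceil$ is injective on $\mathcal P_i$. Its image is progression-free, and for $i\le J$ it lies in $[3^{J-i}]$. By (12),
$$|\mathcal P_i|\le r_3(3^{J-i})\le2^{-i}r_3(3^J)\qquad(i\le J).$$

The sets $\mathcal P_i$ with $i>J$ lie below $2\chi$, so together they contain at most one level. Thus $d/2\le1+2r_3(3^J)$. By (12) again,
$$d\le6r_3(3^J)\le r_3(3^{J+3}).$$
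Hence $N_3(d)\le3^{J+3}\le3^5/\sqrt\chi$. ∎

**Proof of (I).** For equally spaced levels, (1) gives $\tau_H\le4(d+1)^2$. Theorem 1(I) gives achievability.

For the converse, apply the pigeonhole principle to the square roots of the levels in $(0,1/2]$. Since $\lceil d/2\rceil-1\ge d/4$, there are levels $x<y\le1/2$ with $(\sqrt y-\sqrt x)^2\le8/d^2$. By (1),
$$\mathrm{KL}(x\|y)\le8(\sqrt y-\sqrt x)^2\le64/d^2.$$

Start from $u=(y,\dots,y)$ and $v=(x,\dots,x)$. Form $m$ admissible alternatives by changing one coordinate of $u$ to $x$. Each alternative's law of $(\sigma,N^\Omega,G)$ has divergence from the starting law equal to
$$\frac{np}2\,\mathrm{KL}(x\|y)\le\frac{32\tau\log m}{d^2}.$$
By Fano's inequality, identifying the alternative has error probability at least $1-32\tau/d^2-o(1)$, even given $\sigma$. Recovering $R$ would identify it w.h.p.

**Proof of (II).** Lemma 5 and (1) give $\kappa\le3^{10}/N_3(d)^2$. Theorem 1(II) gives the lower bound.

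For the upper bound, put $N=N_3(d)$. Take a progression-free set of $d$ integers in $[N]$ and divide it by $N+1$. Then $\Delta\ge1/(N+1)$, and each midpoint of distinct levels is at least $1/(2(N+1))$ from every level. By (1),
$$\tau_H\le4(N+1)^2,\qquad \tau_{\rm mid}\le2(N+1)^2.$$
Apply Theorem 3(I).

**Proof of (III).** Apply Theorem 3(III) with $\Delta=1/(d+1)$. ∎

**Proof of Remark 2.** The achievability statements hold on the smaller class, and the alternatives in (I) remain admissible. Only the low-degree bound needs proof.

Use the triple of Lemma 5, and let $\chi=(\mu-z)^2/(z(1-z))$. Put
$$\eta=t+1-2s>0,\qquad L=n^{\eta/2},\qquad r=\max\{1,2(s+1)/\eta\}.$$
Both $\mu/z$ and $(1-\mu)/(1-z)$ lie in $[0,9]$. Taylor expansion of the $(r+1)$-th power at $1$ therefore gives $\phi_r(\mu)\le1+C_r\chi$, with $C_r$ depending only on $r$.

Suppose $\tau tC_r\chi\le1/2$. For small $\delta$, (11) then allows $h=n^{-s}$. Hence $\Theta\le4n^{1-\eta/2}+2$, and (4) holds for some $\epsilon>0$. By Lemma 5, this covers every $\tau\le N_3(d)^2/(2\cdot3^{10}tC_r)$. ∎

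### A.3 Proof of Theorem 3

**Overview of the proof.** In all three cases $npH^2\ge(2+\epsilon)\log m$ for some $\epsilon>0$; in (III) this follows from (1). By Lemma 1, it suffices to obtain almost exact labels from each half. Lemma 6 shows that Stage 2 does so if the wrongly selected or omitted items carry few ratings.

> **Proof dependencies:** Theorem 3 ← Lemmas 1, 6.

**Lemma 6.** *Suppose $np\to\infty$. Let $\hat{\mathcal D}$ be any set, possibly depending on the data, such that w.h.p.*
$$\sum_{j\in\hat{\mathcal D}\triangle\mathcal D}n_j=o(nkp).\tag{13}$$
*Then the output of Stage 2 is almost exact.*

*Proof.* Let $Z^{\mathcal D}$ be $Z$ with the columns outside $\mathcal D$ set to zero, and let $w=(w_j)$ be restricted to the half. The entrywise $\ell_1$ distance between $\hat Z$ and $Z^{\mathcal D}$ is at most
$$\sum_{j\in\hat{\mathcal D}\triangle\mathcal D}n_j+\sum_{j\in\mathcal D}\Big|\sum_iZ_{ij}\Big|.$$
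The second sum has mean at most $k(\sqrt{np}+pn^{2/3})=o(nkp)$.

Write $\|A\|_{\infty\to1}$ for the maximum of $\xi^\top A\xi'$ over sign vectors. Bernstein's inequality and a union bound over $2^{n+k}$ choices of signs give, w.h.p.,
$$\|Z^{\mathcal D}-p\sigma w^\top\|_{\infty\to1}=O\big(\sqrt{nkp(n+k)}+n+k\big)=o(nkp).$$
Thus $\|\hat Z-p\sigma w^\top\|_{\infty\to1}=o(nkp)$ w.h.p.

Grothendieck's inequality states that $|\sum A_{ij}\langle\mathbf x_i,\mathbf y_j\rangle|\le2\|A\|_{\infty\to1}$ for all unit vectors. Compare the computed solution with the one-dimensional solution $\mathbf x_i=\sigma_i$, $\mathbf y_j=\pm1$, where $\mathbf y_j$ has the sign of $w_j$. This gives
$$p\Big\langle\sum_i\sigma_i\mathbf x_i,\ \sum_jw_j\mathbf y_j\Big\rangle\ge pn\|w\|_1-o(nkp).$$
Since $\|w\|_1\ge k\Delta/2$, the vector $n^{-1}\sum_i\sigma_i\mathbf x_i$ has norm $1-o(1)$.

Its squared norm is the average of the numbers $\sigma_i\sigma_{i'}\langle\mathbf x_i,\mathbf x_{i'}\rangle$, each of which is at most $1$. So all but $o(n^2)$ of them are positive. Rounding against a random user is therefore almost exact. ∎

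**Proof of (I).** By Chebyshev's inequality, a divisive item fails the midpoint test with probability $o(1)$. By Cauchy–Schwarz, its expected contribution to (13) is $o(np)$.

Now consider a nondivisive item of level $z$. On every column accepted for a midpoint $\mu$,
$$\frac{Q_z}{Q_\mu}=\exp\big(-np(\mathrm{KL}(\mu\|z)+o(1))\big)\le m^{-\tau\kappa+o(1)}.$$
The expected number of accepted nondivisive items is thus at most $d^2m^{1-\tau\kappa+o(1)}$. This is $o(n)$, because $\tau\kappa>1-1/t$. Each accepted item has at most $2np$ ratings. Markov's inequality gives (13), and Lemma 6 applies.

**Proof of (II).** Here $np=n^\theta$. Chernoff bounds give $\max_j|\hat\mu_j-\mu_j|=o(1)$ w.h.p. Rounding then returns every $\mu_j$ exactly, so we may analyze the true matrix $Z$.

*Case $\theta>1/2$.* For $j\ne j'$, the quantity $\langle Z_j,Z_{j'}\rangle$ is a sum of independent terms bounded by $1$. Its mean is $np^2w_jw_{j'}$, and its variance is at most $np^2=n^{2\theta-1}$. By Bernstein's inequality, w.h.p. all these quantities are within $o(np^2)$ of their means. Hence $\hat{\mathcal D}=\mathcal D$, and Lemma 6 applies.

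*Case $(t-1)/2<\theta\le1/2$.* Let $X_j$ be $Z_jZ_j^\top$ with its diagonal deleted. Then
$$\sum_j\mathbb EX_j=p^2\|w\|_2^2(\sigma\sigma^\top-\mathrm{Id}).$$
This matrix has top eigenvector $\sigma/\sqrt n$ and eigengap at least $nkp^2\Delta^2/4$.

Put $X_j'=X_j\mathbb 1(n_j\le2np)$. W.h.p. no matrix changes, and the sum of the means changes in norm by at most $mne^{-np/3}=o(1)$. We have $\|X_j'\|\le2np$ and
$$(X_j')^2\preceq4np\,Z_jZ_j^\top+2\operatorname{diag}(Z_{ij}^4)_{i\in[n]},\qquad \|\mathbb EZ_jZ_j^\top\|\le p+np^2w_j^2.$$
Hence $\|\sum_j\mathbb E(X_j')^2\|=O(mnp^2+n^2kp^3)$.

We use the matrix Bernstein inequality [23]. Take independent symmetric $n\times n$ matrices of norm at most $B$, whose second moments sum to a matrix of norm at most $v$. Then their sum is w.h.p. within $O(\sqrt{v\log n}+B\log n)$ of its mean.

Here the ratio of this deviation to the eigengap is
$$O\left(\sqrt{\frac{m\log n}{nk^2p^2}}+\sqrt{\frac{\log n}{kp}}+\frac{\log n}{kp}\right)=o(1),$$
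because $kp\ge n^\theta/3$ and $2\theta>t-1$. By the Davis–Kahan inequality, the top unit eigenvector is within $o(1)$ of $\pm\sigma/\sqrt n$. Its signs are therefore almost exact.

**Proof of (III).** Condition also on $G$ and $\tilde\sigma$, with $|\langle\tilde\sigma,\sigma\rangle|\ge c_0n$. Then $\sum_ig_i=0$, $|g_i|\le2$, $\|g\|_2^2\le n$ and $|\langle g,\sigma\rangle|\ge c_0n/2$.

The statistic $\sum_ig_iN^\Omega_{ij}$ has variance at most $np$ and mean $2pw_j\langle g,\sigma\rangle$. This mean is zero for a nondivisive item. For a divisive item it is at least $c_0\Delta np/2$ in absolute value.

By Bernstein's inequality, the test errs on a given item with probability at most
$$2\exp(-c_0^2\Delta^2np/48)\le2m^{-2}.$$
So $\hat{\mathcal D}=\mathcal D$ w.h.p., and Lemmas 6 and 1 complete the proof. ∎
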